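# A Short Proof of Asymptotic Normality for Online Newton Methods with Accelerated Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for a sketched online Newton method rest on a limit law that accounts for both the data and the randomized solver. For the solver with Nesterov's acceleration, Wang, Du and Na proved that the rescaled last iterate is asymptotically normal, with a covariance that solves a Lyapunov equation. We give a short, self-contained proof of their theorem. One energy inequality replaces the spectral analysis of the solver, and continuity replaces all convergence rates for the Hessian average and the momentum parameters. A one-step contraction of characteristic functions, streamlined from an argument of Fabian, then gives the limit. The proof covers every stepsize in the original theorem. It does not need a Lipschitz Hessian, gradient moments above the second, or any moment of the condition number of the sketch.

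## 1. Introduction

Let $x^\star$ be the solution of a strongly convex stochastic program
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)],$$
to be estimated from a stream of samples $\xi_0,\xi_1,\dots$. For stochastic gradient descent (Robbins & Monro, 1951), the limit laws behind online inference are classical, both for the last iterate (Chung, 1954; Fabian, 1968) and for the averaged one (Polyak & Juditsky, 1992). Leluc & Portier (2023) treated convergent symmetric preconditioners, which include the exact online Newton method.

An exact Newton step costs $O(d^3)$ operations. Na & Mahoney (2025) and Kuang et al. (2025) therefore studied inference when the step is approximated by finitely many sketch-and-project iterations (Gower & Richtárik, 2015). Wang et al. (2026a) passed to the accelerated solver of Gower et al. (2018). Their main theorem (Theorem 4.3 there) states that, with stepsizes $\varphi_t$,
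$$(x_t-x^\star)/\sqrt{\varphi_t}\xrightarrow{d}\mathcal N(0,\Sigma^\star), \tag{1}$$
where $\Sigma^\star$ solves a Lyapunov equation involving the solver.

Their proof uses thirteen lemmas. Its ingredients are a case analysis of the solver's eigenvalues, Lipschitz estimates for the solver's parameters, local convergence rates, a martingale central limit theorem, and a matrix recursion for the covariance. Du et al. (2026) later treated averaged iterates. Wang et al. (2026b) carried (1) over to clipped Hessian averages by supplying new bounds to the original argument. Both papers retain a Lipschitz Hessian, gradient moments above the second, and a finite expected condition number of the sketch. This leads us to ask:

*How much of this analysis does the limit law (1) require?*

We prove (1) from three short lemmas and a standard descent argument, under weaker hypotheses. Only textbook facts are used without proof. The covariance estimator of Wang et al. (2026a) is the subject of a separate theorem, which we do not revisit.

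**Technical ideas.** There are three simplifications.

**(a) An energy inequality for the solver.** Along an eigenvector of the expected projection, the mean error follows a two-dimensional recursion. We exhibit a diagonal quadratic form that this recursion contracts. No eigenvalue of the recursion is computed, no cases arise, and the bound is sharper than the original one.

**(b) Continuity in place of rates.** We keep the random drift inside the recursion, so there is no linearization remainder to estimate. It then suffices that the solver be bounded and continuous in the Hessian, which is immediate from its definition.

**(c) A one-step proof of normality.** The Lyapunov equation says that one step of the limiting recursion preserves $\mathcal N(0,\Sigma^\star)$ up to $o(\varphi_t)$. Each step also contracts a distance between characteristic functions. We never unroll the recursion or compute its quadratic variation.

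**Relation to earlier arguments.** The linear representation of the solver, its reduction to eigendirections, and the descent argument follow Wang et al. (2026a). The noise frozen at $x^\star$ also appears in their analysis of the covariance estimator. That a convergent drift needs no rate is known from Fabian (1968) and is stressed by Leluc & Portier (2023).

Our Lemma 4.1 is a version of Fabian's theorem, and its localization and weighted characteristic-function estimate come from his method; see Renlund (2011) for an exposition. That method treats a constant drift first, identifies the limit through an auxiliary Gaussian recursion, and then compares the true process with the constant-drift one. We merge these stages into one inequality by measuring the distance directly to the limiting Gaussian, as Katriel (2018) does for discounted sums.

**Theoretical roadmap.** Section 2 defines the method. Section 3 controls the solver (Lemmas 3.4 and 3.5) and proves consistency (Theorem 3.6). Section 4 states the limit lemma (Lemma 4.1) and the main result (Theorem 4.2). The complete proofs are in Appendices A and B.

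**Notation.** The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. By $B\succ0$ we mean that $B$ is symmetric positive definite, and $\dagger$ is the pseudoinverse. The letter $C$ stands for deterministic constants that do not depend on $t$.

## 2. The Accelerated Sketched Newton Method

### 2.1. Newton iteration with averaged Hessians

Fix $x_0\in\mathbb R^d$, a matrix $B_0\succ0$, an integer $\tau\ge1$, and the law of a sketch $S\in\mathbb R^{d\times s}$. Iteration $t$ draws a copy $\xi_t$ of $\xi$ and a tuple $\mathbf S_t$ of $\tau$ copies of $S$. All draws are mutually independent. Put
$$g_t=\nabla F(x_t;\xi_t),\qquad H_t=\nabla^2F(x_t;\xi_t),\qquad B_t=\frac1t\sum_{k=0}^{t-1}H_k\quad(t\ge1).$$
The update is
$$x_{t+1}=x_t+\varphi_t\,\mathtt{NASketch}(B_t,-g_t;\mathbf S_t),\qquad \varphi_t=C_\varphi/(t+1)^\varphi,$$
where $C_\varphi>0$ and $\varphi\in(1/2,1]$ throughout.

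### 2.2. The accelerated solver

For $B\succ0$, let $\Pi(B,S)=BS(S^\top B^2S)^\dagger S^\top B$ be the orthogonal projector onto the range of $BS$, and let $Z(B)=\mathbb E\,\Pi(B,S)$. When $Z\succ0$, the parameters of the solver are the following functions of $B$:
$$\mu=\lambda_{\min}(Z),\qquad \nu=\lambda_{\max}\big(Z^{-1/2}\,\mathbb E[\Pi Z^{-1}\Pi]\,Z^{-1/2}\big),$$
$$\alpha=\frac1{1+\gamma\nu},\qquad \beta=1-\sqrt{\mu/\nu},\qquad \gamma=\frac1{\sqrt{\mu\nu}}.$$
Given $\mathbf S=(S_0,\dots,S_{\tau-1})$, the routine $\mathtt{NASketch}(B,-g;\mathbf S)$ starts at $z_0=v_0=0$ and returns $z_\tau$, where
$$\begin{aligned}
y_j&=\alpha v_j+(1-\alpha)z_j, & \omega_j&=BS_j(S_j^\top B^2S_j)^\dagger S_j^\top(By_j+g),\\
z_{j+1}&=y_j-\omega_j, & v_{j+1}&=\beta v_j+(1-\beta)y_j-\gamma\omega_j .
\end{aligned}$$

**Operator form.** Write $\Pi_j=\Pi(B,S_j)$, so that $\omega_j=\Pi_j(y_j+B^{-1}g)$. By induction, $z_j,y_j,v_j$ differ from the exact solution $-B^{-1}g$ by $X_jB^{-1}g$, $Y_jB^{-1}g$, $V_jB^{-1}g$, respectively, where $X_0=V_0=I$ and
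$$Y_j=\alpha V_j+(1-\alpha)X_j,\qquad X_{j+1}=(I-\Pi_j)Y_j,\qquad V_{j+1}=\beta V_j+\big((1-\beta)I-\gamma\Pi_j\big)Y_j. \tag{2}$$
Define
$$\tilde K(B,\mathbf S)=X_\tau,\qquad K(B)=\mathbb E\,\tilde K(B,\mathbf S),\qquad P(B,\mathbf S)=\big(I-\tilde K(B,\mathbf S)\big)B^{-1}.$$
Eliminating $Y_j$ from (2) gives the block recursion of Wang et al. (2026a), so $\tilde K$ and $K$ are their operators. The solver returns $-P(B,\mathbf S)g$, and the method becomes
$$x_{t+1}=x_t-\varphi_tP_tg_t,\qquad P_t=P(B_t,\mathbf S_t). \tag{3}$$

## 3. Assumptions and Consistency

### 3.1. Assumptions

Let $\mathcal F_t$ be generated by the draws of iterations $0,\dots,t$, with $\mathcal F_{-1}$ trivial, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Both $x_t$ and $B_t$ are $\mathcal F_{t-1}$-measurable.

**Assumption 3.1.** Each $F(\cdot;\xi)$ is $C^2$, and $\gamma_HI\preceq\nabla^2F(x;\xi)\preceq\Upsilon_HI$ for all $x$, with constants $0<\gamma_H\le\Upsilon_H$.

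**Assumption 3.2.** $\mathbb E\|\nabla F(x_0;\xi)\|^2<\infty$.

Since $\nabla F(\cdot;\xi)$ is $\Upsilon_H$-Lipschitz, it is then square integrable at every point. By dominated convergence, $f$ is $C^2$ with $\nabla f=\mathbb E\nabla F$ and $\nabla^2f=\mathbb E\nabla^2F$. In particular, $\nabla^2 f$ obeys the same bounds, and $\mathbb E\nabla F(x^\star;\xi)=0$.

**Assumption 3.3.** $Z(B_0)\succ0$, and almost surely $(\tau+1)\beta(B_t)^\tau\le\gamma_H/(2\Upsilon_H)$ for all $t$.

All three follow from the hypotheses of Wang et al. (2026a, Theorem 4.3). Assumption 3.1 is part of their Assumption 3.1. Their Assumptions 3.2 and 3.4, taken at $t=0$, give Assumption 3.2 and $Z(B_0)\succ0$. Finally, they require $\tau\beta(B_t)^{\tau-2}\le\gamma_H/(4\Upsilon_H)$, and $(\tau+1)\beta^\tau\le2\tau\beta^{\tau-2}$.

### 3.2. Guarantees for the solver

The first lemma is qualitative. It is all we need to know about how the solver depends on the Hessian.

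**Lemma 3.4.** *Suppose $Z(B_0)\succ0$. For every $B\succ0$ we have $0\prec Z(B)\preceq I$ and $\nu(B)\ge1$, so the solver is well defined. The maps $\tilde K(\cdot,\mathbf S)$, $P(\cdot,\mathbf S)$ and $K$ are continuous on $\{B\succ0\}$. They are bounded on compact subsets, uniformly in $\mathbf S$.*

The second lemma bounds the mean error.

**Lemma 3.5.** *Suppose $Z(B_0)\succ0$. For every $B\succ0$, the matrix $K(B)$ is symmetric and*
$$\|K(B)\|\le(\tau+1)\beta(B)^\tau .$$

This sharpens the bound $2\tau\beta^{\tau-2}$ of Wang et al. (2026a, Lemma 3.7). The known mean-square rate of the solver cannot take its place, since it yields only the order $\beta^{\tau/2}$.

### 3.3. Global convergence

Write $B^\star=\nabla^2f(x^\star)$. Lemma 3.5 makes the mean step a descent direction, which gives consistency.

**Theorem 3.6.** *Under Assumptions 3.1–3.3, $x_t\to x^\star$ almost surely and in $L^2$, and $B_t\to B^\star$ almost surely.*

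## 4. Uncertainty Quantification

### 4.1. A limit lemma

The rescaled error will satisfy a recursion of the following form exactly, with no remainder.

**Lemma 4.1.** *Let*
$$u_{t+1}=(I-\varphi_tA_t)u_t+\sqrt{\varphi_t}\,\eta_t, \tag{4}$$
*where $u_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable, $u_t$ and $\eta_t$ are square integrable, and $\mathbb E_t\eta_t=0$. Suppose that*

**(a)** *$\|A_t\|\le C$, and $A_t\to A$ almost surely for a deterministic $A\succ0$;*

**(b)** *$\|\eta_t-\eta_t^\star\|_{L^2}\to0$, where $\eta_t^\star$ is independent of $\mathcal F_{t-1}$ and has a fixed law with mean zero and covariance $\Gamma$.*

*Then $u_t\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma$ is the unique solution of $A\Sigma+\Sigma A=\Gamma$.*

### 4.2. Asymptotic normality

Let $\tilde K^\star=\tilde K(B^\star,\mathbf S)$, $K^\star=K(B^\star)$ and $\zeta=\mathbf 1_{\{\varphi=1\}}/(2C_\varphi)$, and set
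$$\Omega^\star=(B^\star)^{-1}\,\mathbb E\big[\nabla F(x^\star;\xi)\nabla F(x^\star;\xi)^\top\big](B^\star)^{-1},\qquad \Gamma^\star=\mathbb E\big[(I-\tilde K^\star)\Omega^\star(I-\tilde K^\star)^\top\big].$$

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold and $\varphi\in(1/2,1]$. If $\varphi=1$, suppose also that $C_\varphi>1/(2\lambda_{\min}(I-K^\star))$. Then*
$$(x_t-x^\star)/\sqrt{\varphi_t}\xrightarrow{d}\mathcal N(0,\Sigma^\star),$$
*where $\Sigma^\star$ is the unique solution of*
$$(I-K^\star-\zeta I)\,\Sigma^\star+\Sigma^\star\,(I-K^\star-\zeta I)=\Gamma^\star .$$

The conclusion and the stepsize conditions are those of Wang et al. (2026a, Theorem 4.3), including the threshold for $C_\varphi$ at $\varphi=1$. By Section 3.1, Theorem 4.2 contains their theorem.

## 5. Conclusion

The limit law of the accelerated sketched Newton method depends on two properties of its linear solver: the mean error operator is symmetric and small, and the solver is bounded and continuous in the Hessian. Momentum enters the estimates only through the energy inequality behind the first property. Given both, the Gaussian limit and its Lyapunov equation follow from a single step of the recursion.

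# Appendix

We use the following form of Chung's lemma. If $c>0$ and $a_t,b_t\in[0,\infty)$, then
$$a_{t+1}\le(1-c\varphi_t)a_t+\varphi_tb_t\ \text{ for all large }t\quad\Longrightarrow\quad\limsup a_t\le\limsup b_t/c. \tag{5}$$
Indeed, for any $L>\limsup b_t/c$ we eventually have $(a_{t+1}-L)^+\le(1-c\varphi_t)(a_t-L)^+$. Since $\sum_t\varphi_t=\infty$, this forces $(a_t-L)^+\to0$.

We also write $\Delta_t=x_t-x^\star$, $g_t^\star=\nabla F(x^\star;\xi_t)$ and $K_t=K(B_t)$.

## A. Proofs of Section 3

### A.1. Proof of Lemma 3.4

As an average of orthogonal projectors, $Z(B)$ satisfies $0\preceq Z(B)\preceq I$. The form $y^\top Z(B)y=\mathbb E\|\Pi(B,S)y\|^2$ vanishes exactly when $S^\top By=0$ almost surely. In that case the form of $Z(B_0)$ vanishes at $B_0^{-1}By$, so $y=0$. Hence $Z(B)\succ0$. Moreover $\nu\ge1$, because
$$\mathbb E[\Pi Z^{-1}\Pi]-Z=\mathbb E[(\Pi-Z)Z^{-1}(\Pi-Z)]\succeq0 .$$

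Fix $S\neq0$ and let the columns of $Q$ be a basis of its range. Then $\Pi(B,S)=BQ(Q^\top B^2Q)^{-1}Q^\top B$, which is continuous in $B\succ0$. For $S=0$ the projector is zero. Since $\|\Pi\|\le1$, dominated convergence shows that $Z$ and $\mathbb E[\Pi Z^{-1}\Pi]$ are continuous, and therefore so are $\mu,\nu,\alpha,\beta,\gamma$.

By (2), $\tilde K$ is a fixed polynomial in $\alpha,\beta,\gamma$ and the projectors $\Pi_j$. This proves the claims for $\tilde K$ and $P$, and dominated convergence gives them for $K$. ∎

### A.2. Proof of Lemma 3.5

Since $\Pi_j$ is independent of $(X_j,V_j)$, the means $\mathbb EX_j$ and $\mathbb EV_j$ satisfy (2) with $Z$ in place of $\Pi_j$. They are thus polynomials in $Z$, and $K=\mathbb EX_\tau$ is symmetric.

Put $r=\sqrt{\mu/\nu}\in(0,1]$, so that $\alpha=r/(1+r)$, $\beta=1-r$ and $r\gamma=1/\nu$. Take an eigenvector of $Z$ with eigenvalue $\sigma\in[\mu,1]$. Let $p_j$ and $w_j$ be the corresponding eigenvalues of $\mathbb EX_j$ and $r\,\mathbb EV_j$, and let $m_j=p_j+w_j$. The eigenvalue of $\mathbb EY_j$ is $m_j/(1+r)$, so (2) reads
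$$p_{j+1}=a\,m_j,\qquad w_{j+1}=\beta w_j-c\,m_j,\qquad (p_0,w_0)=(1,r),$$
where
$$a=\frac{1-\sigma}{1+r}\ge0,\qquad c=\frac{\sigma-\mu}{\nu(1+r)}\ge0 .$$
Because $\sigma/\nu\le\sigma$, we have $a+c\le(1-r^2)/(1+r)=\beta$. The energy $\mathcal E_j=cp_j^2+aw_j^2$ therefore satisfies $\mathcal E_0\le\beta$ and
$$\begin{aligned}
\mathcal E_{j+1}&=a\big[(a+c)\,c\,m_j^2-2\beta c\,m_jw_j+\beta^2w_j^2\big]\\
&\le a\beta\big[c\,m_j^2-2c\,m_jw_j+\beta w_j^2\big]
=a\beta\big[c\,p_j^2+(\beta-c)w_j^2\big]\le\beta^2\mathcal E_j .
\end{aligned}$$
Hence $(aw_j)^2\le a\mathcal E_j\le\beta^{2j+2}$, and so $|p_{j+1}|\le\beta|p_j|+\beta^{j+1}$. Induction gives $|p_\tau|\le(\tau+1)\beta^\tau$, which bounds every eigenvalue of $K$. ∎

### A.3. Proof of Theorem 3.6

Every $B_t$ lies in the compact set $\mathcal B=\{B_0\}\cup\{B:\gamma_HI\preceq B\preceq\Upsilon_HI\}$, so $\|P_t\|\le C$ by Lemma 3.4. Also $\|g_t-g_t^\star\|\le\Upsilon_H\|\Delta_t\|$, so (3) shows inductively that $\Delta_t\in L^2$. The independence of $\xi_t$, $\mathbf S_t$ and $\mathcal F_{t-1}$ gives
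$$\mathbb E_t[P_tg_t]=(I-K_t)B_t^{-1}\nabla f(x_t),\qquad\text{with}\quad \|K_t\|\le\frac{\gamma_H}{2\Upsilon_H} \tag{6}$$
by Lemma 3.5 and Assumption 3.3.

**• Convergence of $x_t$.** Let $h_t=f(x_t)-f(x^\star)$. Strong convexity gives $\frac{\gamma_H}2\|\Delta_t\|^2\le h_t\le\frac1{2\gamma_H}\|\nabla f(x_t)\|^2$. For $t\ge1$, it follows from (6) that
$$\nabla f(x_t)^\top\mathbb E_t[P_tg_t]\ge\Big(\frac1{\Upsilon_H}-\frac{\|K_t\|}{\gamma_H}\Big)\|\nabla f(x_t)\|^2\ge\frac{\gamma_H}{\Upsilon_H}h_t .$$
Taylor's formula applied to (3) then yields, for all $t$ beyond a deterministic index,
$$\mathbb E_th_{t+1}\le h_t-\frac{\gamma_H}{\Upsilon_H}\varphi_th_t+C\varphi_t^2(1+h_t)\le\Big(1-\frac{\gamma_H}{2\Upsilon_H}\varphi_t\Big)h_t+C\varphi_t^2 .$$
By (5), $\mathbb Eh_t\to0$. From the same index on, $h_t+C\sum_{k\ge t}\varphi_k^2$ is a nonnegative supermartingale, so $h_t$ converges almost surely. The limit is zero by Fatou's lemma. Thus $\Delta_t\to0$ almost surely and in $L^2$.

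**• Convergence of $B_t$.** The entries of $H_k-\nabla^2f(x_k)$ are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their averages tend to zero almost surely. The averages of $\nabla^2f(x_k)$ tend to $B^\star$, because $\nabla^2f$ is continuous. ∎

## B. Proofs of Section 4

### B.1. Proof of Lemma 4.1

The matrix $\Sigma=\int_0^\infty e^{-yA}\Gamma e^{-yA}\,dy\succeq0$ solves the Lyapunov equation, and uniqueness is seen entrywise in an eigenbasis of $A$. Let $\lambda=\lambda_{\min}(A)$. We consider only indices with $\varphi_t\|A\|\le1$.

**• Step 1: Reduction to a bounded second moment.** Fix $N$. Restart (4) from $u_N$ with the same $\eta_t$, but replace $A_t$ by $A$ whenever $\|A_t-A\|>\lambda/2$. The new process satisfies the hypotheses of the lemma for $t\ge N$. It coincides with $(u_t)_{t\ge N}$ outside the event $\{\sup_{t\ge N}\|A_t-A\|>\lambda/2\}$, whose probability tends to zero as $N\to\infty$. We may therefore assume that $\|A_t-A\|\le\lambda/2$ throughout.

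Then $\|I-\varphi_tA_t\|\le1-\lambda\varphi_t/2$. Since $\mathbb E_t\eta_t=0$,
$$\mathbb E\|u_{t+1}\|^2\le(1-\lambda\varphi_t/2)\,\mathbb E\|u_t\|^2+\varphi_t\,\mathbb E\|\eta_t\|^2 .$$
By (b) and (5), $\|u_t\|_{L^2}$ is bounded.

**• Step 2: One step of the characteristic function.** Let $\psi_t$, $\chi$ and $\psi$ be the characteristic functions of $u_t$, $\eta_t^\star$ and $\mathcal N(0,\Sigma)$. Fix $M>0$. All $o(\cdot)$ terms below are uniform over $\|\theta\|\le M$. With $\theta_t=(I-\varphi_tA)\theta$, recursion (4) gives
$$\theta^\top u_{t+1}=\theta_t^\top u_t+\sqrt{\varphi_t}\,\theta^\top\eta_t-\varphi_t\,\theta^\top(A_t-A)u_t .$$
We make two changes in $\psi_{t+1}(\theta)=\mathbb E\,e^{i\theta^\top u_{t+1}}$.

First, drop the last term. The error is at most $\varphi_t\|\theta\|\,\|A_t-A\|_{L^2}\|u_t\|_{L^2}$, which is $\|\theta\|\,o(\varphi_t)$ by (a) and Step 1.

Second, replace $W=\sqrt{\varphi_t}\,\theta^\top\eta_t$ by $W^\star=\sqrt{\varphi_t}\,\theta^\top\eta_t^\star$. We have
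$$\big|e^{iW}-e^{iW^\star}-i(W-W^\star)\big|=\Big|\int_{W^\star}^{W}(e^{iy}-1)\,dy\Big|\le|W-W^\star|\,\big(|W|+|W^\star|\big).$$
The linear term contributes nothing, because $\mathbb E_t[W-W^\star]=0$ and $u_t$ is $\mathcal F_{t-1}$-measurable. By (b), the error is at most
$$\varphi_t\|\theta\|^2\,\|\eta_t-\eta_t^\star\|_{L^2}\big(\|\eta_t\|_{L^2}+\|\eta_t^\star\|_{L^2}\big)=\|\theta\|\,o(\varphi_t).$$
As $\eta_t^\star$ is independent of $u_t$, we conclude that
$$\psi_{t+1}(\theta)=\psi_t(\theta_t)\,\chi(\sqrt{\varphi_t}\,\theta)+\|\theta\|\,o(\varphi_t). \tag{7}$$

**• Step 3: Contraction to the Gaussian.** By the Lyapunov equation,
$$\psi(\theta)=\psi(\theta_t)\exp\Big(-\frac{\varphi_t}2\,\theta^\top\Gamma\theta+\frac{\varphi_t^2}2\,\theta^\top A\Sigma A\theta\Big).$$
The exponential equals $1-\frac{\varphi_t}2\theta^\top\Gamma\theta+\|\theta\|^2o(\varphi_t)$. So does $\chi(\sqrt{\varphi_t}\,\theta)$, since $\eta_t^\star$ has mean zero and covariance $\Gamma$. Hence
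$$\psi(\theta)=\psi(\theta_t)\,\chi(\sqrt{\varphi_t}\,\theta)+\|\theta\|\,o(\varphi_t). \tag{8}$$
Define
$$D_t=\sup_{0<\|\theta\|\le M}\frac{|\psi_t(\theta)-\psi(\theta)|}{\|\theta\|},$$
which is finite because both laws have a first moment. Subtract (8) from (7), and use $|\chi|\le1$ and $\|\theta_t\|\le(1-\lambda\varphi_t)\|\theta\|$. This gives
$$D_{t+1}\le(1-\lambda\varphi_t)D_t+o(\varphi_t).$$
By (5), $D_t\to0$. Since $M$ is arbitrary, $\psi_t\to\psi$ pointwise, and Lévy's continuity theorem gives the claim. ∎

### B.2. Proof of Theorem 4.2

Put $u_t=\Delta_t/\sqrt{\varphi_t}$ and $\kappa_t=\sqrt{\varphi_t/\varphi_{t+1}}$. We have $\nabla f(x_t)=\bar H_t\Delta_t$ with $\bar H_t=\int_0^1\nabla^2f(x^\star+y\Delta_t)\,dy$. By (3) and (6), $u_t$ satisfies (4) with
$$A_t=\kappa_t(I-K_t)B_t^{-1}\bar H_t-\frac{\kappa_t-1}{\varphi_t}\,I,\qquad \eta_t=-\kappa_t\big(P_tg_t-\mathbb E_t[P_tg_t]\big).$$
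Here $u_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable, $u_t,\eta_t\in L^2$, and $\mathbb E_t\eta_t=0$. It remains to check conditions (a) and (b) of Lemma 4.1.

**• Verifying (a).** From $\kappa_t=(1+\frac1{t+1})^{\varphi/2}$ we get $\kappa_t\to1$ and $(\kappa_t-1)/\varphi_t\to\zeta$, so $\|A_t\|\le C$. By Theorem 3.6 and Lemma 3.4, almost surely $B_t\to B^\star$, $\bar H_t\to B^\star$ and $K_t\to K^\star$. Therefore
$$A_t\to A=I-K^\star-\zeta I\quad\text{almost surely}.$$
The matrix $K^\star$ is symmetric by Lemma 3.5, and $\|K^\star\|\le1/2$ by (6). Thus $A\succ0$ when $\varphi<1$. When $\varphi=1$, the hypothesis on $C_\varphi$ says precisely that $A\succ0$.

**• Verifying (b).** Let $P_t^\star=P(B^\star,\mathbf S_t)$ and $\eta_t^\star=-P_t^\star g_t^\star$. This is a fixed function of $(\xi_t,\mathbf S_t)$, so it has a fixed law and is independent of $\mathcal F_{t-1}$. Since $\xi_t$ and $\mathbf S_t$ are independent, it has mean zero and covariance $\Gamma^\star$. Set
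$$\delta_t=P_tg_t-P_t^\star g_t^\star=P_t(g_t-g_t^\star)+(P_t-P_t^\star)g_t^\star .$$
Then $\eta_t=\kappa_t(\eta_t^\star-\delta_t+\mathbb E_t\delta_t)$, so it suffices to show that $\delta_t\to0$ in $L^2$. By independence,
$$\mathbb E\|\delta_t\|^2\le C\,\mathbb E\|\Delta_t\|^2+2\,\mathbb E\|g_0^\star\|^2\;\mathbb E\,q(B_t),\qquad q(B)=\mathbb E\|P(B,\mathbf S)-P(B^\star,\mathbf S)\|^2 .$$
By Lemma 3.4 and dominated convergence, $q$ is bounded and continuous on $\mathcal B$, and $q(B^\star)=0$. Both terms therefore tend to zero by Theorem 3.6.

Lemma 4.1, applied with $A=I-K^\star-\zeta I$ and $\Gamma=\Gamma^\star$, proves the theorem. ∎
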